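# How Far Back Must One Adjust? Worst-Case Bias of Direct Effects given a Summary Causal Graph

Claude

*Autonomous unpublished manuscript*

Key words: *Causality, time series, direct effects, summary causal graphs, adjustment sets, truncation bias, root cause analysis*

## 1 Introduction

A linear dynamic structural causal model (SCM) has one equation per time series, and its coefficients are the direct effects. Experts who do not know the lags can often still draw the summary causal graph (SCG), which records which series acts on which. Given this graph, the EasyRCA algorithm (Assaad et al., 2023) locates root causes by comparing direct effects before and during an incident. Ferreira (2023) and Ferreira and Assaad (2024) study when these effects can be obtained by regression in a cyclic SCG, and they give two finite adjustment sets.

While searching for other sets, Ferreira (2023, Section 4.2.2) notices that some choices of series block every non-direct path only if their whole past is used, and puts these choices aside. When some series are not recorded, they may be the only choices left, and the analyst has to stop after $L$ lags. This raises the following question.

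> How large can the bias be at depth $L$, when only the SCG and the maximal lag are known?

A stable system can have an arbitrarily long memory, so one might expect no guarantee at all. We show that, when the past of the cause is adjusted, the standardized bias tends to zero uniformly over all coefficients, and we find the best possible bound. With maximal lag one and isolated unadjusted series, the bound for an instantaneous effect is $1/(2L-1)$ if the past of the effect is adjusted and $1/\sqrt L$ if it is not. We also give graphical conditions under which the worst-case bias is $0$, or is of exact order $L^{-2}$, $L^{-1}$ or $L^{-1/2}$.

Earlier graphical work concerns exact validity. Besides the two papers above, Belciug et al. (2025) give finite adjustment sets for total effects, and Gerhardus et al. (2023) decide separation by finite sets in infinite graphs. The closest quantitative results concern prediction. Kozdoba et al. (2019) prove that a Kalman filter forgets geometrically, at a rate that depends on the coefficients. Sharan et al. (2018) bound the average loss of a window of length $L$ by $I/L$, where $I$ is the mutual information between past and future. Neither guarantee is uniform over the models of an SCG.

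Section 2 defines the problem. Section 3 gives the optimal bound and applies it to root cause analysis. Section 4 derives the rates from the graph. Proofs are in the Appendix.

## 2 Problem setup

### 2.1 Models and graphs

Fix an SCG $\mathcal G$ on a finite set $\mathcal V$ of series and a maximal lag $p\ge1$. Every vertex is its own ancestor and descendant, and $Scc(Y)$ is the strongly connected component of $Y$. Loops count as cycles. We write $B$ for the backshift operator.

**Definition 1 (Model).** A *model of* $\mathcal G$ is a stationary process
$$\mathbf V_t=\sum_{j=0}^pM_j\mathbf V_{t-j}+\xi_t$$
such that:

- every nonzero coefficient corresponds to an edge of $\mathcal G$, and the full-time causal graph (FTCG) is acyclic;
- the noises are independent, with positive variances that do not depend on $t$;
- the system is stable, i.e. $\det(I-\sum_jM_jz^j)\ne0$ for $|z|\le1$.

Only second moments matter, so we take the noises centered and Gaussian. Requiring every edge of $\mathcal G$ to be present would change none of our results, since missing edges can be added at lag one with arbitrarily small coefficients.

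### 2.2 Truncated adjustment

Fix a parent $X\neq Y$ of $Y$ and a lag $0\le\gamma\le p$. Let $\alpha$ be the direct effect of $X_{t-\gamma}$ on $Y_t$, and put
$$x=X_{t-\gamma},\qquad y=Y_t-\alpha x.$$
Choose a set $\mathcal S\subseteq\mathcal V$ of *adjusted* series, always with $X\in\mathcal S$. Write $\mathcal D=\mathcal S\cap Descendants(Y)$ and $\mathcal A=\mathcal S\setminus\mathcal D$. We use the family of sets proposed by Ferreira (2023, Section 4.2.2):
$$\mathcal Z_L=\big(\{V_s\mid V\in\mathcal A,\ t-L\le s\le t\}\cup\{V_s\mid V\in\mathcal D,\ t-L\le s<t\}\big)\setminus\{x\}.$$
These sets contain no descendant of $Y_t$.

**Definition 2 (Admissible Set).** $\mathcal S$ is *admissible* if $\mathcal Z_\infty$ blocks every non-direct path from $X_{t-\gamma}$ to $Y_t$ in every FTCG compatible with $\mathcal G$ whose lags are at most $p$.

Let $\beta_L$ be the coefficient of $x$ in the regression of $Y_t$ on $x$ and $\mathcal Z_L$. Then
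$$\beta_L-\alpha=s_L\frac{\rho_L}{\sqrt{1-\rho_L^2}},\quad\text{where}\quad\rho_L=\operatorname{Corr}(x,y\mid\mathcal Z_L),\quad s_L^2=\frac{\operatorname{Var}(Y_t\mid x,\mathcal Z_L)}{\operatorname{Var}(x\mid\mathcal Z_L)}.\tag{1}$$
The factor $s_L$ carries the units and is computed by the regression itself. The unknown part of the bias is $\rho_L$.

**Definition 3 (Worst-Case Bias).** $b(L)$ is the supremum of $|\rho_L|$ over all models of $\mathcal G$.

From now on $\mathcal S$ is admissible. Asymptotic statements are for $L\to\infty$, with constants that depend only on $\mathcal G$ and $p$.

## 3 A bound valid for every SCG

### 3.1 Optimal bound

We first check that there is no bias at infinite depth.

**Lemma 1.** *In every model, $\rho_\infty=0$.*

The cost of truncation depends on how the unadjusted series are grouped. The next notion adapts the c-components of Tian and Pearl (2002).

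**Definition 4 (District).** Restrict $\mathcal G$ to $Ancestors(\mathcal S)$ and delete every edge whose tail is in $\mathcal S$. The connected components of the result are the *districts*. The *order* $k$ of $\mathcal S$ is $p$ times the largest number of unadjusted series in one district.

For $N\ge k$ let
$$\kappa(k,N)=\frac{(N+k)!\,(N-k)!}{(N!)^2}=\prod_{j>N}\Big(1-\frac{k^2}{j^2}\Big)^{-1}=1+\frac{k^2}{N}+O(N^{-2}).$$

We will cancel the unobserved state at the start of the window with a multiple of a characteristic polynomial, a familiar device in the prediction of linear systems (e.g., Hazan et al., 2018). This multiple must have small coefficients. Write $\|R\|^2$ for the sum of the squared moduli of the coefficients of $R$.

**Lemma 2.** *Let $P$ be monic of degree at most $k$, with its zeros in the closed unit disc, and let $N\ge k$. Then $P$ divides a monic $R$ of degree $N$, real if $P$ is real, with $\|R\|^2\le\kappa(k,N)$. For $P=(z-1)^k$ no smaller value is possible.*

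Constructions from Turán's power sum method give $\exp(O(k^2/N))$ in place of $\kappa$ (Kós, 2008; see Erdélyi, 2016, for their origin in work of Halász and for Denisov's refinement). That would suffice for our rates. The exact value is needed only for the optimality in Theorem 1.

**Lemma 3.** *Let $N\ge k$ and $L\ge p+\gamma+(\gamma+1)N$. Every linear combination $T$ of the adjusted series at the instants $t-\gamma,\dots,t$ satisfies*
$$\operatorname{Var}(T\mid\mathcal Z_\infty)\le\operatorname{Var}(T\mid\mathcal Z_L)\le\kappa(k,N)\operatorname{Var}(T\mid\mathcal Z_\infty).$$

The worst case is reached on the following graph. For $h\geq 1$, let $\mathcal G_h$ consist of the chains
$$Z\to U^1\to\dots\to U^h\to X,\qquad Z\to W^1\to\dots\to W^h\to Y,$$
a loop on every $U^i$ and $W^i$, and the edges $Z\to X$, $Z\to Y$ and $X\to Y$.

**Theorem 1.** *Let $\mathcal G$ be any SCG and let $\mathcal S$ be admissible of order $k$. Suppose that $N=\lfloor(L-p-\gamma)/(\gamma+1)\rfloor\ge k$, and put $\kappa=\kappa(k,N)$. Then*
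$$b(L)\le\frac{\kappa-1}{\kappa+1}\quad\text{if }Y\in\mathcal S,\qquad\qquad b(L)\le\sqrt{1-1/\kappa}\quad\text{if }Y\notin\mathcal S.$$
*For $\gamma=0$, the sets $\{X,Y,Z\}$ and $\{X,Z\}$ are admissible in $\mathcal G_h$ and have order $k=ph$. They give equality in the first and second bound respectively, for all $p,h\ge1$ and all $L\ge p+k$.*

For large $L$, the two bounds behave as $(\gamma+1)k^2/(2L)$ and $k\sqrt{(\gamma+1)/L}$. They do not depend on the coefficients, the noise variances, the distance to instability or the number of adjusted series.

### 3.2 Root cause analysis

With a truncated set, a change elsewhere in the system can move $\beta_L$ although the equation of $Y$ is intact. Theorem 1 limits this movement.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda=(\kappa-1)/(2\sqrt\kappa)$ if $Y\in\mathcal S$ and $\lambda=\sqrt{\kappa-1}$ otherwise. Then $|\beta_L-\alpha|\le\lambda s_L$. If the normal and anomalous regimes are both models of $\mathcal G$ and their population regressions satisfy*
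$$|\beta_L-\tilde\beta_L|>\lambda\,(s_L+\tilde s_L),$$
*then the equation of $Y$ has changed, so $Y$ is a root cause.*

*Proof.* Insert Theorem 1 into (1) and use the triangle inequality. □

## 4 Rates given the SCG

### 4.1 Graphical result

A given graph can do better than Theorem 1. Ferreira (2023) suggests that a finite depth requires adjusting on a border of the paths. We make this precise with one set of series at each end.

**Definition 5 (Borders).** Let $\mathcal R=Ancestors(\mathcal A)$ if $\gamma=0$, and $\mathcal R=Ancestors(\mathcal S)$ if $\gamma\ge1$. Let $\mathcal C$ consist of $X$ and its children in $\mathcal R$. The *borders* are
$$\mathcal B_X=\mathcal C\cup Parents(\mathcal C),\qquad\mathcal B_Y=Parents(Scc(Y)).$$
A border is *closed* if it is contained in $\mathcal S$, and *open* otherwise.

**Lemma 4.** *If one border is closed, then $b(L)=0$ for $L\ge\gamma+p$.*

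When the past of $Y$ is adjusted, the converse holds in every SCG.

**Lemma 5.** *If both borders are open and $Y\in\mathcal S$, then $b(L)=\Omega(L^{-2})$.*

A loop can accumulate the discarded past and carry it into the window, which increases the bias.

**Lemma 6.** *Suppose that both borders are open and that $X$ and its children have loops. Then $b(L)=\Omega(L^{-1})$ if $Y\in\mathcal S$, and $b(L)=\Omega(L^{-1/2})$ if $Y\notin\mathcal S$.*

Without cycles, no such accumulation is possible.

**Lemma 7.** *If $\mathcal G$ has no cycle and $Y\in\mathcal S$, then $b(L)=O(L^{-2})$.*

These four lemmas and Theorem 1 directly give the second main result.

**Theorem 2.** *Let $\mathcal S$ be admissible. If one border is closed, then $b(L)=0$ for all $L\ge\gamma+p$. If both are open, then:*

1. *in every SCG, if $Y\in\mathcal S$, $b(L)$ is $\Omega(L^{-2})$ and $O(L^{-1})$;*
2. *if $X$ and its children have loops, $b(L)=\Theta(L^{-1})$ when $Y\in\mathcal S$, and $b(L)=\Theta(L^{-1/2})$ when $Y\notin\mathcal S$;*
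3. *if $\mathcal G$ has no cycle and $Y\in\mathcal S$, $b(L)=\Theta(L^{-2})$.*

In particular, the classification is complete in the common case where every series has a loop. All four behaviors occur on $U\to X\to Y\leftarrow W$ with $\gamma=0$. Admissibility is checked as for $\mathcal G_h$.

| Loops | $\mathcal S$ | $b(L)$ |
|---|---|---|
| on every vertex | $\{U,X\}$ | $0$ |
| none | $\{X,Y\}$ | $\Theta(L^{-2})$ |
| on every vertex | $\{X,Y\}$ | $\Theta(L^{-1})$ |
| on every vertex | $\{X\}$ | $\Theta(L^{-1/2})$ |

### 4.2 Discussion

When $Y\in\mathcal S$, either $\gamma+p$ lags remove the bias or the worst-case bias decays only polynomially. A uniform geometric decay never occurs otherwise.

Ferreira (2023) traces unbounded depth to unblocked cycles. The second row of the table shows that it also occurs without cycles. Adjusting on the past of $X$ activates the colliders of $X_t\leftarrow U_{t-1}\to X_{t-1}\leftarrow U_{t-2}\to\cdots$, and this path reaches the start of any window.

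## 5 Conclusion

An adjustment that includes the past of the cause and is valid at infinite depth can be truncated with a guarantee computed from the SCG and the maximal lag. The guarantee is exactly optimal for instantaneous effects, and it gives a sound threshold for root cause analysis.

Some cases remain open. For cyclic SCGs in which $X$ or one of its children has no loop, and with $Y\in\mathcal S$, we decide whether the bias vanishes but only place its rate between $L^{-2}$ and $L^{-1}$. Without those loops and with $Y\notin\mathcal S$, we have no general lower bound. All our statements concern population regressions, and choosing $L$ from a finite sample would also require control of the estimation error.

## A Appendix

### A.1 Elementary facts

Spans are closed linear spans, and $O_s$ is the vector of adjusted series at instant $s$.

**(F1)** The spectral density of a model is bounded above and below by positive multiples of the identity. Every element of the span of the variables therefore has a unique square-summable expansion in them. So the spans of several sets of variables intersect in the span of their intersection.

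**(F2)** (Wielandt's inequality.) Let $\Sigma\preceq\Sigma'\preceq\kappa\Sigma$ be positive definite $2\times2$ matrices, one of which is diagonal. Then the correlation $\rho$ of the other satisfies $|\rho|\le(\kappa-1)/(\kappa+1)$. Indeed, rescale the diagonal one to the identity. The other then has eigenvalue ratio at most $\kappa$, so $1-\rho^2\ge4\det/\operatorname{tr}^2\ge4\kappa/(1+\kappa)^2$.

**(F3)** In lower bounds on $b(L)$, some noises may be set to zero, provided $x$ and $y$ keep positive conditional variances. To see this, multiply these noises by $\delta$ and let $T$ be a combination of $x$ and $y$. Conditioning also on these noises shows that $\operatorname{Var}(T\mid\mathcal Z_L)$ is at least its value at $\delta=0$. Using the predictor that is optimal at $\delta=0$ shows that it converges to this value as $\delta\to0$.

**(F4)** To contradict admissibility, it suffices to give a non-direct $\mathcal Z_\infty$-active path whose edges come from $\mathcal G$, whose lags are at most $p$, and whose instantaneous edges form no cycle in $\mathcal G$. The remaining edges of $\mathcal G$ can be added at lag one. In particular $X\in\mathcal A$ when $\gamma=0$, since otherwise there is an active path $X_t\leftarrow\dots\leftarrow Y_t$.

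### A.2 Proofs for Section 3

*Lemma 1.* For $n>\gamma$, let $\mathcal P_n$ be the set of all variables before instant $t-n$. Given $\mathcal P_n$, the variables at instants $t-n,\dots,t$ form a finite linear SCM in which $\mathcal Z_n$ is a single-door set. The single-door criterion (Pearl, 2000) gives $\operatorname{Cov}(x,y\mid\mathcal Z_n\cup\mathcal P_n)=0$. By (F1), the spans of $\mathcal Z_n\cup\mathcal P_n$ decrease to the span of $\mathcal Z_\infty$, so the corresponding projections converge. □

*Lemma 2.* Multiplying by a power of $z$, we may assume that $P=\prod_{i=1}^k(z-a_i)$. Integrals are over the unit circle with normalized measure. Let $w=|P|^2$ and $n=N-k$. Let $\Phi$ be the monic polynomial of degree $n$ that minimizes $\int|\Phi|^2w$, and call the minimum $h_n$. We take $R=P\Phi$, which is real if $P$ is, and we must bound $h_n=\|R\|^2$.

We use three classical facts (Simon, 2005, Chapters 1 and 2):

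- orthogonality: $\int z^{-j}\Phi w=0$ for $0\le j<n$;
- the Szegő recursion: $h_{n+1}=h_n-|g|^2/h_n$, where $g=\int z\Phi w$;
- Szegő's theorem: $h_n$ decreases to $\exp\int\log w$, which here equals $1$.

As a ratio of positive Gram determinants, $h_n$ is smooth in $(a_1,\dots,a_k)$. We claim that at a maximizer of $h_n$ over the closed polydisc,
$$|g|\le\frac{k}{N+1}\,h_n.\tag{2}$$

We first integrate by parts, as is usual for such weights (cf. Ismail and Witte, 2001). Orthogonality gives $\int z^{1-n}\Phi^2w=g$ and $\int z^{2-n}\Phi\Phi'w=ng$. Viewed as a Laurent polynomial, $w$ satisfies
$$\frac{zw'}{w}=\sum_i\Big(1+\frac{a_i}{z-a_i}-\frac1{1-\bar a_iz}\Big).$$
Since $\int z\,(z^{1-n}\Phi^2w)'=0$, we obtain
$$(N+1)g=\sum_i(\tau_i-\sigma_i),\qquad\sigma_i=\int\frac{a_iz^{1-n}\Phi^2w}{z-a_i},\qquad\tau_i=\int\frac{z^{1-n}\Phi^2w}{1-\bar a_iz}.\tag{3}$$

Fix $i$, drop the index, and put $m=\int|\Phi|^2w\,a/(z-a)$. Suppose that $a\neq0$, and let $a^*=1/\bar a$ and $\Phi^*(z)=z^n\overline{\Phi(1/\bar z)}$. For $\zeta\in\{a,a^*\}$ set $c(\zeta)=\int z^{1-n}\Phi w/(z-\zeta)$. If $\deg Q\le n$, orthogonality applied to $(Q(z)-Q(\zeta))/(z-\zeta)$ gives
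$$\int\frac{z^{1-n}\Phi Qw}{z-\zeta}=Q(\zeta)c(\zeta).$$
Taking $Q=\Phi$ and $Q=\Phi^*$ yields
$$\sigma=a\Phi(a)c(a),\quad h_n+m=\Phi^*(a)c(a),\quad\tau=-a^*\Phi(a^*)c(a^*),\quad-\bar m=\Phi^*(a^*)c(a^*).$$
Since $|\Phi(a)\Phi(a^*)|=|\Phi^*(a)\Phi^*(a^*)|$, it follows that
$$|\sigma\tau|=|m|\,|h_n+m|.\tag{4}$$
This also holds for $a=0$, where both sides vanish. Moreover, on the circle,
$$\frac a{z-a}+\frac1{1-\bar az}=1+2\operatorname{Re}\frac a{z-a}=\frac{1-|a|^2}{|z-a|^2}.\tag{5}$$

Because $\Phi$ is a minimizer, replacing $a$ by $ae^\epsilon$ changes $h_n$ by $-2\operatorname{Re}(\epsilon m)+o(|\epsilon|)$. At a maximizer of $h_n$ there are two cases.

- If $|a|<1$, then $m=0$. So $\sigma\tau=0$ by (4), and (5) gives $|\tau-\sigma|=|\tau+\sigma|\le h_n+2\operatorname{Re}m=h_n$.
- If $|a|=1$, then rotating $a$ gives $\operatorname{Im}m=0$. By (5), $\tau=-\sigma$ and $m=-h_n/2$. Then (4) gives $|\tau-\sigma|=h_n$.

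With (3), this proves (2). The Szegő recursion now gives
$$\max h_{n+1}\ge\Big(1-\frac{k^2}{(N+1)^2}\Big)\max h_n.$$
By Dini's theorem, $\max h_n\to1$. Iterating the inequality gives $\max h_n\le\kappa(k,N)$.

For $P=(z-1)^k$, the number $m$ is real by symmetry. The $k$ terms in (3) are then equal and have modulus $h_n$. So (2) is an equality for every $n$, and $h_n=\kappa(k,N)$. □

*Lemma 3.* The first inequality is immediate. For the second, restrict the model to $Ancestors(\mathcal S)$, which preserves stability.

*Step 1: one state equation per district.* For a district $\Delta$, let $z_s$ collect its unadjusted series at instants $s-1,\dots,s-p$. Its dimension is at most $k$. Every unadjusted parent of a vertex of $\Delta$ lies in $\Delta$. Solving for the unadjusted variables at instant $s$ therefore gives
$$z_{s+1}=Fz_s+u_s+E\xi^\Delta_s,\qquad v_s=Gz_s+J\xi^\Delta_s.\tag{6}$$
The second equation collects the equations of the adjusted series of $\Delta$, with all adjusted terms moved to the left. Both $u_s$ and $v_s$ are linear in $O_{s-p},\dots,O_s$. Stacked over the districts, the coefficient of $O_s$ in $v_s$ is a Schur complement of $I-M_0$, so it is invertible.

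Each equation has its own noise, and the remaining rows of (6) are shifts. Hence $J$ has full row rank, and so does $\begin{pmatrix}F-\lambda I&E\\G&J\end{pmatrix}$ for every $\lambda\in\mathbb C$. The pair $(F,G)$ is also detectable. Indeed, if $Fw=\lambda w$ and $Gw=0$ with $w\ne0$, then $z_s=\lambda^sw$, with all other series zero, solves the noiseless model. Stability gives $|\lambda|<1$.

*Step 2: the innovations split by district.* Under these rank and detectability conditions, the steady-state Kalman filter exists (Kailath et al., 2000, Appendix E). That is, there is a gain $K$ such that $\bar F=F-KG$ has spectral radius below one and
$$e^\Delta_s=Gd_s+J\xi_s^\Delta$$
is white, where $d$ is the stationary solution of $d_{s+1}=\bar Fd_s+(E-KJ)\xi_s^\Delta$. The processes $e^\Delta$ use disjoint noises, so they are independent.

The process $\hat z=z-d$ satisfies
$$\hat z_{s+1}=\bar F\hat z_s+u_s+Kv_s,\qquad e^\Delta_s=v_s-G\hat z_s.\tag{7}$$
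Thus the stacked vector $e_s$ lies in the span of $O_{\le s}$. Conversely, $(\hat z,O)$ solves the equations (6) with the noise terms replaced by $Ke^\Delta_s$ and $e^\Delta_s$. Taken over all districts, these equations are the stable recursion of the model, so $O_s$ lies in the span of $e_{\le s}$. The two spans are therefore equal.

*Step 3: cancelling the initial state.* Apply Lemma 2 to the characteristic polynomial of $\bar F^{\gamma+1}$, obtaining $R=\sum_jr_jz^j$. For $t-\gamma\le s\le t$, put $s_0=s-(\gamma+1)N$ and
$$\tilde e_s^\Delta=\sum_{j=0}^Nr_j\,e^\Delta_{s_0+(\gamma+1)j}.$$
Unroll (7) from $s_0$. The coefficient of $\hat z_{s_0}$ is $-G\,R(\bar F^{\gamma+1})=0$, so $\tilde e^\Delta_s$ lies in the span of $O_{t-L},\dots,O_t$. Since $r_N=1$, the difference $\tilde e_s^\Delta-e_s^\Delta$ lies in the span of $O_{<t-\gamma}$.

The residual $\eta=T-\mathbb E[T\mid\mathcal Z_\infty]$ is orthogonal to $O_{<t-\gamma}$. By Step 2, it is a combination of the $e_s^\Delta$ with $t-\gamma\le s\le t$. Let $\tilde\eta$ be the same combination of the $\tilde e_s^\Delta$. Distinct pairs $(\Delta,s)$ give orthogonal terms, because distinct $s$ use distinct residues modulo $\gamma+1$. Hence $\operatorname{Var}\tilde\eta\le\kappa(k,N)\operatorname{Var}\eta$.

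Finally, $T-\tilde\eta$ lies both in the span of $\mathcal Z_\infty$ and in the span of $O_{t-L},\dots,O_t$. By (F1) it lies in the span of $\mathcal Z_L$, so $\operatorname{Var}(T\mid\mathcal Z_L)\le\operatorname{Var}\tilde\eta$. □

*Theorem 1.* If $Y\in\mathcal S$, Lemma 3 applies to all combinations of $x$ and $y$. Lemma 1 and (F2) then give the first bound.

For the second, write $x-\mathbb E[x\mid\mathcal Z_L]=\eta+d$, with $\eta=x-\mathbb E[x\mid\mathcal Z_\infty]$. By Lemma 1, $\eta$ is uncorrelated with $y$. The variable $d$ is orthogonal to $\mathcal Z_L$, and Lemma 3 gives $\operatorname{Var}d\le(1-1/\kappa)\operatorname{Var}(x\mid\mathcal Z_L)$. The Cauchy–Schwarz inequality concludes.

Now consider $\mathcal G_h$ with $\gamma=0$. A path that visits an instant after $t$ has a collider after $t$, so it is blocked. Any other non-direct path from $X_t$ to $Y_t$ uses a vertex $Z_s$, or an edge $X_s\to Y_{s'}$ with $s<t$. It thus has a non-collider in $\mathcal Z_\infty$. Both sets are therefore admissible, and both have order $k=ph$.

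Let $0<a<1$ and $c>0$, and let $Z$ be a unit white noise. By (F3), we may let each $U^i$ and $W^i$ apply $(1-aB)^{-p}$ to its predecessor without noise. Then $U^h=W^h=I$, where $I=(1-aB)^{-k}Z$. For an independent unit white noise $\varepsilon$, put
$$P_s=I_s+cZ_{s-p}+\varepsilon_s,\qquad v=\operatorname{Var}(P_t\mid P_{t-L},\dots,P_{t-1},Z_{t-L},\dots,Z_t).$$

- For $\mathcal S=\{X,Y,Z\}$, let $X_s$ and $Y_s$ equal $(I_s+cZ_{s-p})/\sqrt2$ plus independent unit noises. Then $(X+Y)/\sqrt2$ has the form $P$, and $(X-Y)/\sqrt2$ is an independent unit white noise. So $\rho_L=(v-1)/(v+1)$.
- For $\mathcal S=\{X,Z\}$, let $X=P$ and $Y=I$. Then $\rho_L^2=1-1/v$.

It remains to exclude that $v\le v_0<\kappa$ for all $a$ and $c$. For the optimal predictor,
$$v=\|R\|^2+\big\|R(z)\big((1-az)^{-k}+cz^p\big)-Q(z)\big\|^2,$$
where $R$ and $Q$ have degree at most $L$ and $R(0)=1$.

Let $a\to1$. Along a subsequence, $R$ tends to some $R_c=\sum_j r_jz^j$ with $\|R_c\|^2\le v_0$. By Fatou's lemma, the Taylor coefficients of order above $L$ of $R_c(z)((1-z)^{-k}+cz^p)$ have square sum at most $v_0$. This forces $(1-z)^k$ to divide $R_c$, and then $c^2\sum_{j>L-p}r_j^2\le v_0$.

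Now let $c\to\infty$. A limit $R_\infty$ has degree at most $N=L-p$, is divisible by $(1-z)^k$, and satisfies $R_\infty(0)=1$ and $\|R_\infty\|^2\le v_0$. The polynomial $z^NR_\infty(1/z)$ contradicts the last statement of Lemma 2. □

### A.3 Proofs for Section 4

*Lemma 4.* Suppose that $\mathcal B_Y\subseteq\mathcal S$, and solve the equations of $Scc(Y)$ at instant $t$. This writes $Y_t$ as a combination of $x$ and $\mathcal Z_p$, plus noises of $Scc(Y)$ at instant $t$. These noises are independent of $x$ and $\mathcal Z_\infty$ (for $\gamma=0$, use (F4)). Thus $\beta_L=\beta_\infty=\alpha$ for $L\ge p$.

Suppose that $\mathcal B_X\subseteq\mathcal S$. Consider the variables of $Ancestors(\mathcal S)$ before $t$ together with those of $Ancestors(\mathcal A)$ at $t$. They form an ancestral set that contains $x$ and $\mathcal Z_\infty$. Within this set, $x$ is independent of the rest given its parents, its children and their other parents. These variables belong to series of $\mathcal B_X$, at instants in $[t-\gamma-p,t]$, and those at instant $t$ belong to $\mathcal A$. They thus lie in $\mathcal Z_{\gamma+p}$. So the residual of $x$ given $\mathcal Z_L$ is the same for all $\gamma+p\le L\le\infty$, and Lemma 1 concludes. □

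**Configurations for Lemmas 5 and 6.** If $\mathcal B_X$ is open, then $\mathcal G$ contains a path $\chi$ of one of the following types, with $U\notin\mathcal S$ and $C\in(\mathcal S\cap\mathcal R)\setminus\{X\}$:

- (a) $X\leftarrow U$;
- (b) $X\to C\leftarrow U$;
- (c) $X\to U\to\dots\to C$, with unadjusted interior.

Indeed, if $\mathcal C\subseteq\mathcal S$ we get (a) or (b). Otherwise, follow a directed path in $\mathcal R$ from an unadjusted child of $X$ to the first adjusted vertex. This gives (c), or (a) if that vertex is $X$.

If $Y\in\mathcal S$ and $\mathcal B_Y$ is open, an unadjusted $W\in\mathcal B_Y$ closest to $Y$ gives a path
$$\pi:\ W\to C_1\to\dots\to C_m=Y,\qquad m\ge1,\quad C_i\in\mathcal D.$$
Here distance is measured along paths whose vertices after the first lie in $Scc(Y)$. By (F4), admissibility has four consequences.

1. If $\gamma\ge1$, then $Y$ has no unadjusted parent $V$, so $m\ge2$. Otherwise $X_{t-\gamma}\to Y_{t-1}\leftarrow V_{t-1}\to Y_t$ is active.
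2. If $X\in\mathcal D$, so that $\gamma\ge1$, then $X$ has no loop and no unadjusted parent $V$. Otherwise $X_{t-\gamma}\to X_t\to Y_t$ or $X_{t-\gamma}\leftarrow V_{t-\gamma}\to X_t\to Y_t$ is active.
3. $C\notin\pi$. Otherwise $C\in\mathcal D\cap\mathcal R$, so $\gamma\ge1$, and $C\ne Y$ by item 1. Then the path $X_{t-\gamma}\to\dots\to C_t\to\dots\to Y_t$, with only its first edge lagged, is active.
4. $W\notin\chi$. Otherwise follow $\chi$ at instant $t-\gamma$ from $X$ to $W$, and continue with $W_{t-\gamma}\to C_{1,t}\to\dots\to Y_t$. This path is active.

So $\chi$ and $\pi$ share at most the vertex $X$.

The models below use only $\chi$, $\pi$, the edge $X\to Y$ and, in Lemma 6, loops. All other series are independent white noises. White noises have unit variance, and we use (F3). We write $\equiv$ for equality modulo the span of $\mathcal Z_L$. In each model, $\mathcal Z_L$ and a few unknowns parametrize a list of independent Gaussian variables. The conditional precision form of the unknowns is then the sum of the normalized squares of these variables, each taken modulo $\mathcal Z_L$.

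*Lemma 5.* Suppose first that $X\notin\pi$. Let $W$ be white, $Q=(1-B)W$ and $C_1=\dots=C_{m-1}=Q$. Set
$$Y_s=X_{s-1}+Q_s\quad\text{if }m=1,\qquad Y_s=X_{s-1}+Q_s+Q_{s-1}+\xi_s\quad\text{if }m\ge2.$$
In case (a), let $U$ be white, $X=(1-B)U$ and $\mu=U_{t-L}$.

In cases (b) and (c), let $X$ be white, $C=(1-B)(X+\zeta)$ and $\mu=X_{t-L}+\zeta_{t-L}$, where $\zeta$ is the noise of $U$. This is realized with $U=\zeta$ in (b), and by copying $U=X+\zeta$ along the path in (c).

The unknowns are $x$, $\mu$, $v=X_{t-L-1}$ and $\nu=W_{t-1}$. Below, $n$ and $n'$ are of the form $L+O(1)$.

- In case (a), $X\in\mathcal A$ by item 2. We have $U_s\equiv\mu$ for $t-L-1\le s<t-\gamma$, $U_s\equiv\mu+x$ for $t-\gamma\le s\le t$, and $U_{t-L-2}\equiv\mu-v$. The contribution to the precision form is
$$n\mu^2+(\gamma+1)(\mu+x)^2+(\mu-v)^2.$$
- In cases (b) and (c), $X_s+\zeta_s\equiv\mu$ from $t-L-1$ to the last adjusted instant of $C$. The contribution is
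$$n\mu^2+(\mu-x)^2+(\mu-v)^2+x^2+v^2.$$
- If $m=1$, then $\gamma=0$, $W_s\equiv\nu$ for $t-L\le s<t$, and $W_{t-L-1}\equiv\nu+v$. The contribution is $n'\nu^2+(\nu+v)^2$.
- If $m\ge2$, then $W_s\equiv\nu$ for $t-L-1\le s<t$, and $W_{t-L-2}-\xi_{t-L}\equiv\nu+v$. The contribution is $n'\nu^2+\frac12(\nu+v)^2$, plus $x^2$ if $\gamma\ge2$.

Suppose now that $X\in\pi$. Shorten $\pi$ so that $X=C_{m-1}$. By item 2, $m\ge3$ and $\chi$ has type (b) or (c). Keep $C_1=\dots=C_{m-2}=Q$ and the same equation for $C$. Set $X=Q+\xi'$ and $Y=X+\xi$. The same computation gives the total form
$$n\mu^2+(\mu-x)^2+(\mu-v)^2+2x^2+\tfrac12(v-\nu)^2+n'\nu^2.$$

In every case, the precision matrix of $(x,\mu,v,\nu)$ is tridiagonal. Its three off-diagonal entries are nonzero constants. Its diagonal entries are positive constants for $x$ and $v$, and $L+O(1)$ for $\mu$ and $\nu$. Its determinant is thus $\Theta(L^2)$, and Cramer's rule gives
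$$|\operatorname{Cov}(x,\nu\mid\mathcal Z_L)|=\Theta(L^{-2}),\qquad\operatorname{Var}(x\mid\mathcal Z_L)=\Theta(1),\qquad\operatorname{Var}(\nu\mid\mathcal Z_L)=\Theta(L^{-1}).$$
Finally, $y\equiv-\nu+\omega$, where $\omega$ is the sum of $W_t$ and at most two other noises at instant $t$. It is independent of $\mathcal Z_L$ and of the unknowns. Hence $|\rho_L|=\Theta(L^{-2})$. □

*Lemma 6.* If $Y\in\mathcal S$, item 2 gives $X\in\mathcal A$, so $\chi$ and $\pi$ are disjoint. If $Y\notin\mathcal S$, then $\gamma=0$, since otherwise $X_{t-\gamma}\to Y_{t-\gamma}\to Y_t$ is active. In that case $\chi$ lies in $Ancestors(\mathcal A)$ and avoids $Y$.

Let $0<a<1$, and write $I=(1-aB)^{-1}X$.

- In case (a), let $U$ be white and $X=(1-aB)U$, so that $I=U$.
- In cases (b) and (c), let $X$ be white and $C=I+\zeta$, with $\zeta$ white. In (b), take $U=\zeta$ and use the loop on $C$ to impose $(1-aB)C=X+(1-aB)U$. In (c), use the loop on $U$ to get $U=I$, copy it along the path, and let $\zeta$ be the noise of $C$.

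If $Y\notin\mathcal S$, use the loop on $Y$ to set $Y=I$. If $Y\in\mathcal S$, let $W$ be white, $Q=(1-aB)W$ and $C_1=\dots=C_{m-1}=Q$. Then set $Y_s=aY_{s-1}+X_{s-\gamma}+Q_s$, so that $Y_s=I_{s-\gamma}+W_s$.

In both cases $\alpha=1$. With $\mu=I_{t-\gamma-1}$, we have $y=a\mu$ if $Y\notin\mathcal S$, and $y=a\mu+W_t$ if $Y\in\mathcal S$.

Put $s_1=t-L-\max(\gamma,1)$. The set $\mathcal Z_L$ determines every $X_s$ with $s_1<s\le t$, except $x$. For $\gamma\ge2$, the values before $t-L$ are recovered from the equation of $Y$, because $m\ge2$ makes $Q$ an adjusted series. So $\mathcal Z_L$, $\mu$ and $x$ determine $I_s$ for $s_1\le s\le t$. As $a\to1$, the relations tend to $I_s\equiv\mu$ before $t-\gamma$, and to $I_s\equiv\mu+x$ from then on.

The independent variables that involve the unknowns are the following.

- In case (a), they include the $U_s=I_s$ with $s_1\le s\le t$.
- In cases (b) and (c), they include $x$, the $\zeta_s\equiv-I_s$ at the adjusted instants of $C$, and $I_{s_1}$, whose precision $1-a^2$ tends to zero.
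- If $Y\in\mathcal S$, they also include the $W_s\equiv-I_{s-\gamma}$ with $t-L\le s<t$, and $W_{t-L-1}\equiv W_{t-L}/a$ when $m\ge2$.

As $a\to1$, the precision form therefore tends to
$$n\mu^2+q(\mu+x)^2+rx^2,\qquad L-\gamma\le n\le2L+2,\quad1\le q\le\gamma+1,\quad r\in\{0,1\}.$$
For this form,
$$|\operatorname{Corr}(x,\mu)|=\frac q{\sqrt{(n+q)(q+r)}}=\Theta(L^{-1/2}),\qquad\operatorname{Var}\mu=\frac{q+r}{n(q+r)+qr}=\Theta(L^{-1}).$$
This proves the claim for $Y\notin\mathcal S$. For $Y\in\mathcal S$, the independent term $W_t$ multiplies the correlation by $\sqrt{\operatorname{Var}\mu/(1+\operatorname{Var}\mu)}=\Theta(L^{-1/2})$. □

*Lemma 7.* Here $\mathcal B_Y=Parents(Y)$. If $\gamma\ge1$, the active path of item 1 shows that this border is closed, and Lemma 4 applies. Let $\gamma=0$ and $r=p|\mathcal V|$.

Substitute away the unadjusted series in the equations of the adjusted ones. This gives $\Pi(B)O_s=\Lambda_s$, where each coordinate $\Lambda^C$ is a moving average of the noises in the district of $C$. Coordinates in different districts are independent.

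The off-diagonal entries of $\Pi$ come from directed paths with unadjusted interior. As $\mathcal G$ is acyclic, $\Pi$ is unitriangular, and both $\Pi$ and $\Pi^{-1}$ are polynomials of degree at most $r$. Let $\mathcal W_\ell$ be the span of $O_{t-\ell},\dots,O_{t-1}$, and let $\mathcal P$ be the span of $\Lambda_{t-L+r},\dots,\Lambda_{t-1}$. For $L\ge3r$,
$$\mathcal W_{L-2r}\subseteq\mathcal P\subseteq\mathcal W_L.\tag{8}$$
Let $\mathcal Z'$ be spanned by $\mathcal P$ and the variables of $\mathcal A\setminus\{X\}$ at instant $t$.

*Step 1: $\operatorname{Cov}(x,y\mid\mathcal Z')=0$.* Admissibility forbids a directed path from $X$ to $Y$ with nonempty unadjusted interior. Also, all adjusted ancestors of $Y$ other than $Y$ lie in $\mathcal A$. Hence $y=\Lambda_t^Y$ modulo $\mathcal Z'$.

Let $\tilde\Lambda$ be the residual of $\Lambda^{\mathcal A}_t$ given $\mathcal P$, and let $\Gamma$ be its covariance, which is block diagonal by district. Modulo $\mathcal P$ we have $\Lambda_t^{\mathcal A}=\Pi(0)_{\mathcal A\mathcal A}O_t^{\mathcal A}$. So the residual of $x$ given $\mathcal Z'$ is proportional to $w^\top\Gamma^{-1}\tilde\Lambda$, where $w$ is column $X$ of $\Pi(0)_{\mathcal A\mathcal A}$. It involves only districts containing some $C\in\mathcal A$ that equals $X$ or is reached from $X$ by a directed path with unadjusted interior.

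It suffices to show that no such $C$ is in the district of $Y$. Suppose that one is. Every unadjusted vertex of a district has a directed path to $\mathcal S$ with unadjusted interior. So there are distinct adjusted vertices $C=D_0,\dots,D_j=Y$ such that any two consecutive ones are reached by such paths from a common unadjusted vertex.

Take the FTCG in which every edge has both lags $0$ and $1$. Go from $X_t$ to $C_t$ at instant $t$. Then follow these connections at instant $t-1$, using lag one for the edges into $C_t$ and $Y_t$. This walk avoids the direct edge, its colliders are in $\mathcal Z_\infty$, and its non-colliders are not. It therefore yields an active non-direct path, a contradiction.

*Step 2: one more lag changes variances by a factor $1+O(\ell^{-2})$.* The process $O$ is a moving average of order at most $r$, in dimension $d=|\mathcal S|$. Its Wold representation $O=\Psi(B)\varepsilon$ has $\deg\Psi\le r$ and $\Psi(0)=I$, and $\det\Psi$ has no zero in the open unit disc.

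Let $\ell\ge3dr$, $n=\lfloor\ell/3\rfloor$ and $\kappa=\kappa(dr,n)$. Lemma 2, applied to reversed polynomials, gives a multiple $R$ of $\det\Psi$ with $R(0)=1$, $\deg R\le n$ and $\|R\|^2\le\kappa$. Then
$$H=R(B)\varepsilon_t=(R/\det\Psi)(B)\operatorname{adj}\Psi(B)\,O_t$$
equals $O_t$ plus a combination of the preceding $n+dr$ instants. The same construction in reversed time gives $H'$, equal to $O_{t-\ell-1}$ plus a combination of the following $n+dr$ instants. These instants all precede $t-n$, so $\operatorname{Cov}(H,H')=0$.

Let $f$ and $f'$ be the residuals of $O_t$ and $O_{t-\ell-1}$ given $\mathcal W_\ell$. Both $H-f$ and $H'-f'$ lie in $\mathcal W_\ell$, so
$$\operatorname{Cov}(f,f')=-\operatorname{Cov}(H-f,H'-f').$$
Since $\operatorname{Cov}\varepsilon_t\preceq\operatorname{Cov}f$, we have
$$\operatorname{Cov}(H-f)=\operatorname{Cov}H-\operatorname{Cov}f\preceq(\kappa-1)\operatorname{Cov}f,$$
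and likewise for $H'-f'$. All canonical correlations between $f$ and $f'$ are thus at most $\kappa-1=O(1/\ell)$. Consequently, uniformly over models,
$$\operatorname{Cov}(O_t\mid\mathcal W_{\ell+1})\succeq(1-O(\ell^{-2}))\operatorname{Cov}(O_t\mid\mathcal W_\ell).$$

*Step 3.* Apply Step 2 a total of $2r$ times and use (8):
$$\operatorname{Cov}(O_t\mid\mathcal W_L)\preceq\operatorname{Cov}(O_t\mid\mathcal P)\preceq(1+O(L^{-2}))\operatorname{Cov}(O_t\mid\mathcal W_L).$$
Schur complements are monotone and homogeneous, so the same inequalities hold for the covariances of $(x,y)$ given $\mathcal Z_L$ and given $\mathcal Z'$. The latter is diagonal by Step 1. By (F2), $|\rho_L|=O(L^{-2})$. □
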